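\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\R}{\mathbb{R}}
\newcommand{\re}{\operatorname{Re}}
\numberwithin{equation}{section}
\allowdisplaybreaks

\title{Approximate Controllability of Fractional Hemivariational Inequalities in Banach Spaces under an Optimal Growth Condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we determine how fast the Clarke subdifferential in a hemivariational inequality of Caputo order $\alpha$ may grow if approximate controllability is to be inherited from the linear part. Let $\frac13<\alpha<1$ and let $\omega$ be a nondecreasing, at most linear growth rate. We show that the property is inherited by all systems with a compact semigroup and growth rate $\omega$ if and only if
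\[
\int_1^\infty\frac{dr}{r\,\omega(r)^{\alpha/(1-\alpha)}}=\infty .
\]
Thus growth like $\log^\gamma r$ is allowed exactly when $\gamma\le(1-\alpha)/\alpha$. The positive result holds in every separable Banach space, with smooth controls and finitely many exact terminal constraints, and has a version for all $0<\alpha<1$. The counterexamples are set in a Hilbert space and have a scalar control. A fractional heat equation illustrates the theory.
\end{abstract}

\section{Introduction}

Hemivariational inequalities go back to Panagiotopoulos \cite{Pan}. They describe mechanical laws that come from nonsmooth, nonconvex energies. For materials with memory, the time derivative in such a model is often fractional. A basic control question is whether the nonlinear system can be steered near every state whenever its linear part can.

We study this question for the problem
\begin{equation}\label{HV}
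\begin{cases}
\langle v^*,-{}^CD_t^\alpha q(t)+Aq(t)+Bu(t)\rangle+F^0(t,q(t);H^*v^*)\ge0,\quad v^*\in X^*,\ t\in I=[0,a],\\
q(0)=x_0.
\end{cases}
\end{equation}
Here $0<\alpha<1$, and $A$ generates a strongly continuous semigroup on a separable Banach space $X$. The operators $B:U\to X$ and $H:X^*\to X$ are bounded and linear. The Clarke directional derivative and subdifferential of $F(t,\cdot)$ are written $F^0$ and $\partial F$.

In Hilbert spaces, the question was treated in \cite{LL,LLM} for integer order and in \cite{LLL,GD} for fractional order. Kumbhakar, Deeksha and Pandey \cite{KDP} proved that \eqref{HV} inherits approximate controllability when $X$ is super-reflexive, $U$ is a Hilbert space, $\frac12<\alpha<1$, the semigroup is compact, and $\norm{\partial F(t,x)}\le\eta(t)$ uniformly in $x$. They note that their argument breaks down if $\partial F$ grows linearly. Jindal, Arora and Mohan \cite{JAM} recently studied neutral integro-differential problems in spaces with uniformly convex dual. Their controllability results use a compact resolvent family, and allow sublinear growth under supplementary hypotheses.

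For first order equations, the stability of the approximately reachable set under perturbations was investigated by Naito and Seidman \cite{NS}. Unbounded nonlinearities can be handled if more is known about the linear part. Zuazua \cite{Zua} treats Lipschitz perturbations of the heat equation, and Mahmudov \cite{Mah} treats abstract systems that remain controllable under all bounded linear perturbations. Both also impose finitely many exact constraints. The closest precedent for the growth found below is due to Khapalov \cite{Kha}, who allows powers of the logarithm in a one-dimensional reaction-diffusion equation with lumped controls.

We assume no controllability property beyond that of the given linear system, and improve the main theorem of \cite{KDP} in the following directions.
\begin{itemize}
\item[(i)] The uniform bound is replaced by $\norm{\partial F(t,x)}\le\eta(t)+\omega(\norm x)$. For $\frac13<\alpha<1$, it suffices that $\omega$ be nondecreasing, at most linear, and satisfy
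\begin{equation}\label{Osg}
\int_1^\infty\frac{dr}{r\,\omega(r)^{\alpha/(1-\alpha)}}=\infty
\end{equation}
(Theorem \ref{MR}). No smallness condition is imposed.
\item[(ii)] Condition \eqref{Osg} is necessary. For each $\omega$ violating it, we construct a system that satisfies all the other hypotheses of \cite{KDP} and is not approximately controllable (Theorem \ref{sharp}). In particular, the statement itself is false for linear growth and for every power growth.
\item[(iii)] The space $X$ need not be reflexive, and $U$ is any Banach space. Compactness serves only to produce solutions, and compactness of $(\lambda-A)^{-1}H$ is enough.
\item[(iv)] The control is smooth and acts on an arbitrarily short final interval. Finitely many linear functionals of the final state can be prescribed exactly.
\end{itemize}
For $0<\alpha\le\frac13$ we also obtain positive and negative results, but they do not match; see Remark \ref{gap}.

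The remaining sections are arranged as follows.
\begin{itemize}
\item[(1)] Section 2 collects the tools and hypotheses.
\item[(2)] Section 3 proves the controllability theorem and its optimality.
\item[(3)] Section 4 treats a heat equation in a nonreflexive space.
\item[(4)] Section 5 is an Appendix with two lemmas on real functions.
\end{itemize}

\section{Preliminaries}

The Banach spaces $X$ and $U$ are real, and are complexified when complex parameters occur. The space $X$ is separable. Complex powers are principal, $R(\lambda)=(\lambda-A)^{-1}$, and $*$ is convolution in time. We fix an exponent $p\in(1/\alpha,\infty)$, with conjugate $p'$, and put $\kappa(t)=t^{\alpha-1}$. Then $\kappa\in L^{p'}(I)$. Concavity of $\log\cos$ gives
\begin{equation}\label{power}
\re\lambda^\theta\ge(\re\lambda)^\theta\qquad(\re\lambda>0,\ 0<\theta\le1).
\end{equation}

\subsection{Basic facts on fractional calculus}

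The Caputo derivative is ${}^CD_t^\alpha f(t)=\Gamma(1-\alpha)^{-1}\int_0^t(t-s)^{-\alpha}f'(s)\,ds$. For $\sigma>0$, let $k_\sigma$ be the one-sided stable probability density. It vanishes for $t\le0$ and satisfies
\begin{equation}\label{stable}
\int_0^\infty e^{-\zeta t}k_\sigma(t)\,dt=e^{-\sigma\zeta^\alpha},\qquad\re\zeta\ge0.
\end{equation}
Hence $k_\sigma*k_s=k_{\sigma+s}$ and $k_\sigma(t)=\sigma^{-1/\alpha}k_1(\sigma^{-1/\alpha}t)$. Also $k_\sigma\in C^\infty(\R)$, since its Fourier transform decays rapidly. The function $\xi_\alpha(\tau)=\alpha^{-1}\tau^{-1-1/\alpha}k_1(\tau^{-1/\alpha})$ is a probability density on $(0,\infty)$ with moments $n!/\Gamma(1+\alpha n)$.

Let $A$ generate a strongly continuous semigroup with $\norm{T(t)}\le M_0e^{w_0t}$, where $w_0\ge0$. As in \cite{ElB,ZJ}, set
\begin{gather}
S_\alpha(t)=\int_0^\infty\xi_\alpha(\tau)T(t^\alpha\tau)\,d\tau,\notag\\
K(t)=\alpha t^{\alpha-1}\int_0^\infty\tau\xi_\alpha(\tau)T(t^\alpha\tau)\,d\tau=\int_0^\infty k_\sigma(t)T(\sigma)\,d\sigma .\label{K}
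\end{gather}
The family $S_\alpha$ is strongly continuous, and $K(t)$ is the operator denoted by $t^{\alpha-1}T_\alpha(t)$ in \cite{KDP}. We write
\[
\Xi f(t)=\int_0^tK(t-s)f(s)\,ds,\qquad Wu=\Xi(Bu).
\]

\begin{lemma}\label{kernel}
Fix $\zeta_0>w_0^{1/\alpha}$.
\begin{itemize}
\item[(i)] $K$ is norm continuous on $(0,\infty)$, and $\norm{K(t)}\le M\kappa(t)$ on $(0,a]$ for some $M$. Consequently $\Xi:L^p(I,X)\to C(I,X)$ is bounded.
\item[(ii)] $\int_0^\infty e^{-\zeta_0t}\norm{K(t)}\,dt<\infty$, and $\int_0^\infty e^{-\zeta t}K(t)\,dt=R(\zeta^\alpha)$ for $\re\zeta\ge\zeta_0$.
\item[(iii)] There is $C_0=C_0(\alpha)$ with $\|k_\sigma^{(n)}\|_{L^1}\le\big(C_0(n/\sigma)^{1/\alpha}\big)^n$ for all $n\ge1$ and $\sigma>0$.
\end{itemize}
\end{lemma}

\begin{proof}
The moment formula gives
\[
\int_0^\infty k_\sigma(t)e^{w_0\sigma}d\sigma=t^{\alpha-1}\sum_{n\ge0}\frac{(w_0t^\alpha)^n}{\Gamma(\alpha n+\alpha)},
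\]
which proves the bound in (i). Both the integrand and the integral are continuous in $t>0$, so Scheff\'e's lemma gives norm continuity. Thus $K\in L^{p'}(I,\mathcal L(X))$, and the assertion on $\Xi$ follows. Part (ii) follows from \eqref{power}, \eqref{stable}, \eqref{K} and Fubini's theorem.

The Fourier transform $iy\,e^{-(iy)^\alpha}$ of $k_1'$ belongs to $W^{1,2}(\R)$, so $C_0=\norm{k_1'}_{L^1}$ is finite. By scaling, $\norm{k'_\sigma}_{L^1}=C_0\sigma^{-1/\alpha}$. Since $k_\sigma^{(n)}$ is the $n$-fold convolution of $k'_{\sigma/n}$, we obtain (iii).
\end{proof}

We use the singular Gronwall inequality in the following form.

\begin{lemma}\label{gron}
Let $0<\tau\le a$, $\rho\ge0$ and $c>0$. Let $y\in C[0,\tau]$ and $\psi\in L^1(0,\tau)$ be nonnegative. If $y\le\rho+c\,\kappa*(\psi+y)$ on $[0,\tau]$, then $y\le C(\rho+\kappa*\psi)$ on $[0,\tau]$, where $C$ depends only on $c,\alpha,a$.
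\end{lemma}

\begin{proof}
Iterate the inequality. The $n$-fold convolution of $c\kappa$ is $(c\Gamma(\alpha))^nt^{n\alpha-1}/\Gamma(n\alpha)$, and on $(0,a]$ the sum of these functions over $n\ge1$ is at most a constant times $\kappa$.
\end{proof}

\subsection{Multivalued maps, compactness and uniqueness}

\begin{theorem}[\cite{Gli}]\label{fixed}
Let $Q$ be a nonempty compact convex subset of a Hausdorff locally convex space. Every multimap $Q\multimap Q$ with closed graph and nonempty convex values has a fixed point.
\end{theorem}

\begin{theorem}[{\cite[Section 1.5]{CM}}]\label{dual}
Let $J$ be a compact interval and let $\vartheta\in L^1(J)$ be positive. Let $Q_\vartheta$ be the set of classes of weak$^*$ measurable $g:J\to X^*$ with $\norm{g(t)}\le\vartheta(t)$ a.e. Under the pairing $\int_J\langle g,y\rangle\,dt$, the set $Q_\vartheta$ is the unit ball of the dual of $L^1(J,\vartheta\,dt;X)$. In particular, it is weak$^*$ compact and metrizable.
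\end{theorem}

\begin{theorem}[{\cite[Chapter III]{Koo}}]\label{logint}
Let $\Psi\not\equiv0$ be bounded and continuous for $\re\lambda\ge w$ and holomorphic for $\re\lambda>w$. Then $\int_\R(1+y^2)^{-1}\log|\Psi(w+iy)|\,dy>-\infty$.
\end{theorem}

\subsection{Nonsmooth analysis}

For a locally Lipschitz function $F:X\to\R$, put
\[
F^0(x;y)=\limsup_{x'\to x,\ s\downarrow0}\frac{F(x'+sy)-F(x')}{s},\qquad
\partial F(x)=\{x^*\in X^*:\langle x^*,\cdot\rangle\le F^0(x;\cdot)\}.
\]
By \cite[Propositions 2.1.1 and 2.1.2]{Cla}, $F^0$ is upper semicontinuous, $F^0(x;\cdot)$ is continuous and sublinear, and $F^0(x;y)=\max\{\langle x^*,y\rangle:x^*\in\partial F(x)\}$. We write $\norm{\partial F(x)}$ for the supremum of the norms of the elements of $\partial F(x)$.

\subsection{Hypotheses}

A \emph{growth function} is a continuous nondecreasing $\omega:[0,\infty)\to(0,\infty)$ such that $\omega(r)\le d(1+r)$ for some $d>0$. We work with the following hypotheses.
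\begin{itemize}
\item[(T)] $A$ generates a strongly continuous semigroup, $B\in\mathcal L(U,X)$, $H\in\mathcal L(X^*,X)$, and $H^*(X^*)\subset X$.
\item[(U)] The linear system is approximately controllable: $\{Wu(a):u\in L^p(I,U)\}$ is dense in $X$.
\item[(C)] $R(\lambda)H$ is compact for one, and hence every, $\lambda$ in the resolvent set.
\item[(F1)] $F(\cdot,x)$ is measurable for each $x\in X$.
\item[(F2)] $F(t,\cdot)$ is locally Lipschitz for a.e.\ $t\in I$.
\item[(F3)] There are a nonnegative $\eta\in L^p(I)$ and a growth function $\omega$ with
\[
\norm{\partial F(t,x)}\le\eta(t)+\omega(\norm x)\qquad\text{for a.e. }t\in I\text{ and all }x\in X.
\]
\end{itemize}
The inclusion $H^*(X^*)\subset X$ is needed for \eqref{HV} to make sense, and is automatic if $X$ is reflexive. It says that $H$ is weak$^*$-to-weak continuous. Hypothesis (C) holds if the semigroup, the resolvent or $H$ is compact.

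\begin{definition}
A number $\beta\in(\frac13,1)$ is \emph{admissible} if, for some $w>0$, the operators $R(\lambda^{\alpha/\beta})$ exist and are uniformly bounded for $\re\lambda\ge w$.
\end{definition}

By \eqref{power} and the bound $\norm{R(\lambda)}\le M_0/(\re\lambda-w_0)$, \emph{every $\beta\in(\frac13,1)$ with $\beta\ge\alpha$ is admissible}, whatever the semigroup. Smaller values may be admissible for analytic semigroups. For $0<\beta<1$ we consider the Osgood-type condition
\begin{equation}\tag{O$_\beta$}
\int_1^\infty\frac{dr}{r\,\omega(r)^{\beta/(1-\beta)}}=\infty .
\end{equation}

\section{Main Result}

Hypothesis (T) is in force from now on. If $g\in\partial F(t,x)$, then $\langle v^*,Hg\rangle=\langle g,H^*v^*\rangle\le F^0(t,x;H^*v^*)$. Hence every solution of
\begin{equation}\label{PC}
{}^CD_t^\alpha q(t)\in Aq(t)+H\partial F(t,q(t))+Bu(t),\qquad q(0)=x_0,
\end{equation}
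solves \eqref{HV}. As in \cite{KDP}, we understand \eqref{HV} through the mild solutions of \eqref{PC}.

\begin{definition}
A \emph{mild solution} for the control $u\in L^p(I,U)$ is a pair $(q,g)$, with $q\in C(I,X)$ and $g:I\to X^*$ weak$^*$ measurable, such that $g(t)\in\partial F(t,q(t))$ a.e.\ and
\begin{equation}\label{mild}
q=S_\alpha(\cdot)x_0+\Xi(Hg)+Wu .
\end{equation}
The problem is \emph{approximately controllable} if, for each $x_0$, the final states $q(a)$ of the mild solutions for all controls form a dense subset of $X$.
\end{definition}

The function $Hg$ is weakly measurable, hence strongly measurable by Pettis' theorem. Under (F3) it lies in $L^p(I,X)$. If $X$ is reflexive, $g$ is strongly measurable too, and we recover the usual definition.

For $0\le b<a$, let $\mathcal U_b$ be the linear span of the controls $\chi(t)u_0$ with $\chi\in C_c^\infty(b,a)$ and $u_0\in U$. The space $\mathcal U_0$ is dense in $L^p(I,U)$, so (U) does not depend on $p$.

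\subsection{Novelty and Idea of the Proof}

A bounded nonlinearity has little effect during a short time. One can therefore leave the system alone until shortly before time $a$ and then apply a linear control. This device is due to Bashirov and Ghahramanlou \cite{BG}. It does not suffice for an unbounded nonlinearity, since fast steering makes the state large and (U) gives no estimate of its size.

The new ingredient is a bound on how long the state must stay large, valid for every system. We show that any linear trajectory can be reproduced on $(b,a]$ by a control that starts at time $b$, with error at most $\delta\,m(t-b)$. Here $\delta$ is arbitrarily small, and $m$ is a fixed weight that blows up at $0$. The proof follows the duality pattern of Bernstein's weighted approximation problem \cite[Chapter VI]{Koo}. Condition (O$_\beta$) lets us choose $m$ with $\omega\circ m$ integrable, and then the nonlinear effect of the large transient is small.

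For the converse, we use a system that transports the input over a positive distance. When \eqref{Osg} fails, a bound on $\int_0^a\omega(\norm q/2)\,dt$ bounds the transported signal. We arrange that a large value of this integral pushes the state in a direction where the signal is too weak to compensate.

\subsection{Some basic results about controllability and existence}

Let $\omega$ be a growth function satisfying (O$_\beta$). By Lemma \ref{weight} in the Appendix, there is a nonincreasing $m:(0,\infty)\to[1,\infty)$ such that
\begin{equation}\label{m}
\int_0^1\omega(m(t))\,dt<\infty,\qquad\int_1^\infty\frac{\Omega(r)}{r^{1+\beta}}\,dr=\infty,\quad\text{where }\Omega(r)=\inf_{t>0}\big(rt+\log m(t)\big).
\end{equation}

\begin{proposition}\label{compress}
Let $\beta$ be admissible and let $m$ be as in \eqref{m}. For every $b\in(0,a)$, $u\in\mathcal U_0$ and $\delta>0$, there is $v\in\mathcal U_b$ such that
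\[
\norm{Wv(t)-Wu(t)}\le\delta\,m(t-b),\qquad b<t\le a .
\]
\end{proposition}

\begin{proof}
Put $\tau=a-b$ and give $C([0,\tau],X)$ the norm
\[
\norm y_m=\sup_{0<t\le\tau}\frac{\norm{y(t)}}{m(t)}\le\norm y_\infty .
\]
Let $\mu$ be a linear functional that is bounded for this norm and vanishes on $Wv(b+\cdot)$ for all $v\in\mathcal U_b$. By the Hahn--Banach theorem, it suffices to show that $\mu(Wu(b+\cdot))=0$ when $u=\chi u_0$, with $\chi\in C_c^\infty(0,a)$ and $u_0\in U$. Extend $\mu$ complex linearly and put $x=Bu_0$.

\textbf{(STEP-I)} We separate the input after time $b$ from the input before it. By the choice of $\mu$ and the density of $C_c^\infty(0,\tau)$ in $L^p(0,\tau)$,
\begin{equation}\label{future}
\mu(\Xi(\varphi x))=0\qquad\text{for all }\varphi\in L^p(0,\tau).
\end{equation}
For a continuous $\varphi$ on $[0,\infty)$ with $e^{\zeta_0s}\varphi(s)$ bounded, define
\[
L\varphi(t)=\int_0^\infty\varphi(s)K(t+s)x\,ds,\qquad0\le t\le\tau .
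\]
By Lemma \ref{kernel}(ii) and continuity of translations in $L^1$, the function $L\varphi$ is continuous and
\begin{equation}\label{Lbound}
\norm{L\varphi}_\infty\le C\sup_{s\ge0}e^{\zeta_0s}|\varphi(s)| .
\end{equation}
Splitting the Laplace integral of $K$ at $t$ gives
\begin{equation}\label{split}
e^{\zeta t}R(\zeta^\alpha)x=\Xi(e^{\zeta\cdot}x)(t)+L(e^{-\zeta\cdot})(t),\qquad\re\zeta\ge\zeta_0 .
\end{equation}

\textbf{(STEP-II)} With $w$ from the definition of admissibility, set
\[
\Psi(\lambda)=\mu\big(t\mapsto e^{\zeta t}R(\lambda^{\alpha/\beta})x\big),\qquad\zeta=\lambda^{1/\beta},\quad\re\lambda\ge w .
\]
This function is continuous, and holomorphic in the open half-plane. We claim that it is bounded.

Where $\re\zeta\le\zeta_0$, this follows from $|e^{\zeta t}|\le e^{\zeta_0\tau}$ and admissibility. Suppose that $\re\zeta>\zeta_0$. The angle $\beta^{-1}\arg\lambda$ then has positive cosine. Its modulus is less than $3\pi/2$, because $\beta>\frac13$. Hence its modulus is less than $\pi/2$, and $\lambda^{\alpha/\beta}$ is the principal power $\zeta^\alpha$. By \eqref{future} and \eqref{split},
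\begin{equation}\label{PsiL}
\Psi(\lambda)=\mu\big(L(e^{-\zeta\cdot})\big),
\end{equation}
and \eqref{Lbound} proves the claim.

\textbf{(STEP-III)} We show that $\Psi\equiv0$. Since $\cos(\pi/(2\beta))<0$, there are $c,y_0>0$ with $\re\big((w+iy)^{1/\beta}\big)\le-cy^{1/\beta}$ for $y\ge y_0$. For these $y$,
\[
|\Psi(w+iy)|\le C\sup_{t>0}\frac{\exp(-cy^{1/\beta}t)}{m(t)}=C\exp\big(-\Omega(cy^{1/\beta})\big).
\]
The substitution $r=cy^{1/\beta}$ and \eqref{m} give $\int_{y_0}^\infty\Omega(cy^{1/\beta})y^{-2}dy=\infty$. Theorem \ref{logint} yields $\Psi\equiv0$.

\textbf{(STEP-IV)} By \eqref{PsiL}, $\mu(L(e^{-(\zeta_0+n)\cdot}))=0$ for all large integers $n$. The corresponding functions $e^{-ns}$ span a dense subalgebra of $C_0[0,\infty)$, by the Stone--Weierstrass theorem. So \eqref{Lbound} shows that $\mu(L\varphi)=0$ for every continuous $\varphi$ with compact support in $[0,\infty)$. Finally, with $\chi$ extended by zero,
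\[
Wu(b+\cdot)=\Xi\big(\chi(b+\cdot)x\big)+L\big(\chi(b-\cdot)\big),
\]
and $\mu$ vanishes on both terms.
\end{proof}

The next criterion is of a familiar kind. We deduce it from the proposition for use in the examples.

\begin{corollary}\label{crit}
If the vectors $T(\sigma)Bu_0$, with $\sigma\ge0$ and $u_0\in U$, span a dense subspace of $X$, then \textup{(U)} holds.
\end{corollary}

\begin{proof}
Let $x^*\in X^*$ annihilate all $Wu(a)$, and let $a'>a$. Apply Proposition \ref{compress} on $[0,a']$ with $b=a'-a$, any admissible $\beta$, and $\omega\equiv1$. By translation in time, $x^*$ annihilates $Wv(a')$ whenever $v$ is supported in $(b,a')$. Hence it annihilates $W(\chi u_0)(a')$ for all $\chi\in C_c^\infty(0,a')$. As $a'$ is arbitrary, $\langle x^*,K(t)Bu_0\rangle=0$ for all $t>0$.

Lemma \ref{kernel}(ii) now gives $\langle x^*,R(\lambda)Bu_0\rangle=0$ for large real $\lambda$. By uniqueness of Laplace transforms, $\langle x^*,T(\sigma)Bu_0\rangle=0$ for all $\sigma$. Thus $x^*=0$.
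\end{proof}

We turn to existence. The idea of taking the fixed point among selections, rather than trajectories, is the one used in \cite{KDP}.

\begin{proposition}\label{exist}
Assume \textup{(C)} and \textup{(F1)--(F3)}.
\begin{itemize}
\item[(i)] Every control in $L^p(I,U)$ has a mild solution.
\item[(ii)] Let $(q^0,g^0)$ be a mild solution for the zero control, let $b\in(0,a)$, and let $D\subset\R^n$ be nonempty, compact and convex. Let $c\mapsto v_c$ be continuous from $D$ to $L^p(I,U)$, with $v_c=0$ on $[0,b]$. Let $\Pi:D\times X\to D$ be continuous. Then there are $c\in D$ and a mild solution $(q,g)$ for $v_c$ such that $g=g^0$ on $[0,b]$ and $c=\Pi(c,q(a))$.
\end{itemize}
\end{proposition}

\begin{proof}
We prove (ii). The same argument with $b=0$ and $D$ a single point proves (i).

\textbf{(STEP-I)} By Lemma \ref{gron} and the linear bound on $\omega$, there is $N>0$ with the following property. If \eqref{mild} holds with $u=v_c$ for some $c\in D$, and $\norm g\le\eta+\omega(\norm q)$ a.e., then $\norm q_\infty\le N$.

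Let $P$ be the radial retraction of $X$ onto the closed ball of radius $N$. Put $J=[b,a]$ and $\vartheta=\eta+\omega(N)$. For $(g,c)\in Q_\vartheta\times D$, extend $g$ by $g^0$ to $I$, and let $q_{g,c}$ be given by \eqref{mild} with $u=v_c$.

\textbf{(STEP-II)} We show that $(g,c)\mapsto q_{g,c}$ is continuous into $C(I,X)$ when $Q_\vartheta$ has the weak$^*$ topology. Consider the image of $t\mapsto K(t)H$ in the quotient of $\mathcal L(X^*,X)$ by the compact operators. It is continuous, and its Laplace transform vanishes by (C) and Lemma \ref{kernel}(ii). So $K(t)H$ is compact for every $t>0$.

Let $g_l\to g$ in $Q_\vartheta$. We must show that $\Xi(H(g_l-g))\to0$ uniformly. By H\"older's inequality, we may replace $K$ by a step function $\sum_i\mathbf 1_{J_i}K(t_i)$ that is close to it in $L^{p'}$. The expression then becomes a finite sum of terms $K(t_i)HG_{l,i}(t)$, where $G_{l,i}(t)$ is the weak$^*$ integral of $g_l-g$ over $(t-J_i)\cap[0,t]$. The functions $G_{l,i}$ are uniformly bounded and equicontinuous, and tend weak$^*$ to zero at each $t$. The operator $K(t_i)H$ is compact and weak$^*$-to-weak continuous. Hence each term tends to zero in norm at each $t$, and uniformly by equicontinuity.

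\textbf{(STEP-III)} Let $\mathcal S(g,c)$ be the set of $f\in Q_\vartheta$ such that
\begin{equation}\label{sel}
\int_J\langle f(t),y(t)\rangle\,dt\le\int_JF^0\big(t,Pq_{g,c}(t);y(t)\big)\,dt\qquad\text{for all }y\in L^1(J,\vartheta\,dt;X).
\end{equation}
The last integrand is measurable, since the upper limit defining $F^0$ can be taken along countable dense sets. Its modulus is at most $\vartheta\norm y$. The right side is sublinear in $y$, so $\mathcal S(g,c)$ is nonempty by the Hahn--Banach theorem and Theorem \ref{dual}. It is clearly convex. STEP-II, the upper semicontinuity of $F^0$ and Fatou's lemma show that $\mathcal S$ has closed graph.

By Theorem \ref{fixed}, the multimap $(g,c)\mapsto\mathcal S(g,c)\times\{\Pi(c,q_{g,c}(a))\}$ has a fixed point $(g,c)$. Put $q=q_{g,c}$. Test \eqref{sel} with $y=\mathbf 1_Ey_0$, where $E$ is measurable and $y_0$ runs through a countable dense subset of $X$. This gives $g(t)\in\partial F(t,Pq(t))$ a.e.\ on $J$. On $[0,b]$ we have $(q,g)=(q^0,g^0)$. Thus $\norm g\le\eta+\omega(\norm q)$ a.e.\ on $I$, and STEP-I gives $Pq=q$.
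\end{proof}

\subsection{Main Result: Approximate Controllability}

\begin{theorem}\label{MR}
Let $X$ be a separable Banach space, $U$ a Banach space and $0<\alpha<1$. Assume \textup{(T)}, \textup{(U)} and \textup{(F1)--(F3)}. Suppose that $\omega$ satisfies \textup{(O$_\beta$)} for some admissible $\beta$; when $\alpha>\frac13$, condition \eqref{Osg} suffices. Let $x_0,z\in X$, $\epsilon>0$ and $b_0\in(0,a)$.
\begin{itemize}
\item[(a)] Let $(q^0,g^0)$ be a mild solution for the zero control. There are $b\in(b_0,a)$ and $v\in\mathcal U_b$ such that every mild solution $(q,g)$ for $v$ with $g=g^0$ on $[0,b]$ satisfies $\norm{q(a)-z}<\epsilon$.
\item[(b)] If \textup{(C)} holds, the problem is approximately controllable. Moreover, for any $x_1^*,\dots,x_n^*\in X^*$, there are $v\in\mathcal U_{b_0}$ and a mild solution for $v$ such that
\[
\norm{q(a)-z}<\epsilon,\qquad\langle x_i^*,q(a)\rangle=\langle x_i^*,z\rangle\quad(1\le i\le n).
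\]
\end{itemize}
\end{theorem}

\begin{proof}
We prove both parts together. In (a), take $n=0$ and omit all terms involving the parameter $c$ below. In (b), Proposition \ref{exist}(i) supplies $(q^0,g^0)$, and we may assume that the $x_i^*$ are linearly independent. Put $\ell=(x_1^*,\dots,x_n^*):X\to\R^n$, and use the norm $|c|=\sum_i|c_i|$ on $\R^n$. Fix $m$ as in \eqref{m}.

\textbf{(STEP-I)} We choose controls for the linear system. By (U), the subspace $\{Wu(a):u\in\mathcal U_0\}$ is dense, so $\ell$ maps it onto $\R^n$. Choose $u_1,\dots,u_n\in\mathcal U_0$ such that $\ell(Wu_i(a))$ is the $i$-th unit vector. Choose $\varrho\in(0,1]$ and $\epsilon_1\in(0,\epsilon/4)$ with
\[
\varrho\norm{Wu_i(a)}\le\epsilon/2\quad(1\le i\le n),\qquad2\epsilon_1\norm\ell\le\varrho .
\]
Then choose $\bar u\in\mathcal U_0$ with
\begin{equation}\label{lin}
\norm{q^0(a)+W\bar u(a)-z}\le\epsilon_1 .
\end{equation}
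Let $D=\{c:|c|\le\varrho\}$ and $u_c=\bar u+\sum_ic_iu_i$. Fix $N\ge1$ such that $\norm{q^0}_\infty+\norm{Wu_c}_\infty\le N$ for all $c\in D$.

\textbf{(STEP-II)} We move these controls to a short final interval. Let $0<\tau<a-b_0$ and $0<\delta\le\frac13$, both to be chosen later, and put $b=a-\tau$. Apply Proposition \ref{compress} with $\delta/2$ to $\bar u,u_1,\dots,u_n$. This gives $\bar v,v_1,\dots,v_n\in\mathcal U_b$, and $v_c=\bar v+\sum_ic_iv_i$ satisfies
\begin{equation}\label{vc}
\norm{Wv_c(b+t)-Wu_c(b+t)}\le\delta\,m(t),\qquad0<t\le\tau,\ c\in D .
\end{equation}

\textbf{(STEP-III)} We estimate the nonlinear effect. Let $(q,g)$ be any mild solution for some $v_c$ with $g=g^0$ on $[0,b]$. For $0\le t\le\tau$, put
\[
E(t)=(q-q^0-Wv_c)(b+t)=\int_0^tK(t-s)H(g-g^0)(b+s)\,ds .
\]
By \eqref{vc}, $\norm{q(b+t)}\le N+\delta m(t)+\norm{E(t)}$. Bounding this sum by three times its largest term, and using $3\delta\le1$, we get
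\[
\omega(\norm{q(b+t)})\le\omega(3N)+\psi_\delta(t)+d\big(1+3\norm{E(t)}\big),\qquad
\psi_\delta=(\omega\circ m)\,\mathbf 1_{\{\delta m>N\}} .
\]
Hence, for a.e.\ $t\in(0,\tau)$,
\[
\norm{(g-g^0)(b+t)}\le\big[2\eta(b+t)+2\omega(3N)+d\big]+\psi_\delta(t)+3d\norm{E(t)} .
\]
By H\"older's inequality, the convolution of the bracket with $\kappa$ is at most $C\tau^{\alpha-1/p}$ on $[0,\tau]$. Lemmas \ref{kernel}(i) and \ref{gron} now give
\begin{equation}\label{err}
\norm{E(\tau)}\le C_1\Big(\tau^{\alpha-1/p}+\int_0^\tau(\tau-s)^{\alpha-1}\psi_\delta(s)\,ds\Big).
\end{equation}
The constant $C_1$ does not depend on $\tau$, $\delta$, $c$ or the solution.

\textbf{(STEP-IV)} Fix $\tau$ with $C_1\tau^{\alpha-1/p}\le\epsilon_1/2$. The function $(\tau-s)^{\alpha-1}\omega(m(s))$ is integrable on $(0,\tau)$, by \eqref{m} and the monotonicity of $m$. Also $\psi_\delta\to0$ pointwise as $\delta\to0$. By dominated convergence and \eqref{err}, we can fix $\delta$ so that $\norm{E(\tau)}+\delta m(\tau)\le\epsilon_1$ for all the solutions in STEP-III. Together with \eqref{lin} and \eqref{vc}, this yields
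\[
\Big\|q(a)-z-\sum_ic_iWu_i(a)\Big\|\le2\epsilon_1 .
\]
Every such solution therefore satisfies
\begin{equation}\label{final}
\norm{q(a)-z}<\epsilon,\qquad c-\ell(q(a)-z)\in D .
\end{equation}
This proves (a).

\textbf{(STEP-V)} Assume (C), and let $P_D$ be the radial retraction of $\R^n$ onto $D$. Apply Proposition \ref{exist}(ii) with $\Pi(c,x)=P_D(c-\ell(x-z))$. We obtain a solution as in STEP-III with $c=\Pi(c,q(a))$. By \eqref{final}, this equation reads $c=c-\ell(q(a)-z)$. Thus $\ell(q(a))=\ell(z)$, which proves (b).
\end{proof}

\begin{remark}
The main theorem of \cite{KDP} follows from (b) with $\omega$ constant. Part (a) needs no compactness. For example, let $\partial F(t,\cdot)$ be single-valued and Lipschitz on bounded sets, uniformly in $t$. The contraction principle and Lemma \ref{gron} then give a unique mild solution on each initial subinterval of $I$. In this case (a) yields approximate controllability without (C).
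\end{remark}

\subsection{Main Result: Optimality of the Growth Condition}

\begin{theorem}\label{sharp}
Let $0<\alpha<1$ and $a>0$, and let $\omega$ be a growth function for which the integral in \eqref{Osg} is finite. There are a separable Hilbert space $X$, a generator $A$ of a compact semigroup, an operator $B:\R\to X$, a rank-one orthogonal projection $H$, a function $F\in C^1(X)$ and a point $z\in X$ such that:
\begin{itemize}
\item[(i)] \textup{(U)} holds, and $\norm{\nabla F(x)}\le\omega(\norm x)$ for all $x\in X$;
\item[(ii)] for $x_0=0$ and every control in $L^p(I)$, every mild solution satisfies $\norm{q(a)-z}\ge1$.
\end{itemize}
\end{theorem}

Here $X^*$ is identified with $X$. Since $F$ is $C^1$, both \eqref{HV} and \eqref{PC} reduce to the same equation.

\begin{proof}
\textbf{(STEP-I)} We construct a compact shift semigroup. Fix a nonzero $\varphi\in C_c^\infty(1,2)$ with $\varphi\ge0$. Put $\gamma_0=1$ and $\gamma_1=8$. Choose $\gamma_n>0$, $n\ge2$, so small that
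\[
\norm f_Z^2=\sum_{n\ge0}\gamma_n\int_0^2|f^{(n)}(\theta)|^2e^{n\theta}\,d\theta
\]
is finite for $f=\varphi$. Let $Z$ consist of the $f\in C^\infty[0,\infty)$ that vanish on $[2,\infty)$ and have finite norm. This is a separable Hilbert space, and
\begin{equation}\label{eval}
|f(\theta)|\le\sqrt2\,\norm{f'}_{L^2}\le\tfrac12\norm f_Z .
\end{equation}
Let $T_0(\sigma)f=f(\cdot+\sigma)$. The $n$-th term of $\norm{T_0(\sigma)f}_Z^2$ is at most $e^{-n\sigma}$ times the $n$-th term of $\norm f_Z^2$. So $T_0$ is a contraction semigroup, and it is strongly continuous by dominated convergence.

Let $\sigma>0$ and $f_l\rightharpoonup0$ in $Z$. Each term of $\norm{T_0(\sigma)f_l}_Z^2$ tends to zero by Rellich's theorem. The terms with $n\ge n_0$ add up to at most $e^{-n_0\sigma}\sup_l\norm{f_l}_Z^2$. Hence $T_0(\sigma)$ is compact. Let $X_0$ be the closed span of $\{T_0(\sigma)\varphi:\sigma\ge0\}$, and let $A_0$ generate the restriction of $T_0$ to $X_0$.

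\textbf{(STEP-II)} We define the linear system. For $n\ge1$, put
\[
e_n(t)=\int_0^\infty k_\sigma(t)e^{-n\sigma}d\sigma .
\]
By \eqref{K} in the scalar case, $e_n(t)$ is positive and decreasing in both $t$ and $n$. Also $\int_0^\infty e_n\,dt=1/n\le1$. With the function $\Lambda$ of Lemma \ref{domar}, set
\[
\Phi_n=\frac{4\cdot2^{n/2}}{e_n(a)},\qquad\nu_n=\min\Big\{2^{-n},\frac1{\Lambda(\Phi_{n+1})}\Big\}.
\]
Note that $\Phi_n$ increases to infinity. On $X=X_0\oplus\ell^2$, define
\[
A\big(f,(x_n)\big)=\big(A_0f,\,(-nx_n+\nu_nf(0))_n\big),\qquad Bu=(u\varphi,0).
\]
The operator $A$ is a bounded perturbation of the generator $A_0\oplus\operatorname{diag}(-n)$ of a compact semigroup. So it generates a compact semigroup \cite[Chapter 3, Proposition 1.4]{Paz}, namely
\begin{equation}\label{sg}
T(\sigma)\big(f,(x_n)\big)=\Big(T_0(\sigma)f,\ \Big(e^{-n\sigma}x_n+\nu_n\int_0^\sigma e^{-n(\sigma-s)}f(s)\,ds\Big)_n\Big).
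\end{equation}
Suppose that $(f,(x_n))$ is orthogonal to $T(\sigma)(\varphi,0)$ for all $\sigma\ge0$. For $\sigma\ge2$ this means
\[
\sum_{n\ge1}x_n\nu_n\Big(\int_1^2e^{-n(2-s)}\varphi(s)\,ds\Big)e^{-n(\sigma-2)}=0 .
\]
The left side is a power series in $e^{2-\sigma}$ with summable coefficients, so all $x_n$ vanish. Then $f$ is orthogonal to $X_0$, and so $f=0$. Corollary \ref{crit} gives (U).

\textbf{(STEP-III)} We define the nonlinearity. Let $h=(0,(2^{-n/2})_{n\ge1})$, a unit vector, and let $H=\langle\cdot,h\rangle h$. Put
\[
F(x)=\langle x,h\rangle\,\tilde\omega(\norm x),\qquad\tilde\omega(r)=\frac1r\int_0^r\omega(s)\,ds,\quad\tilde\omega(0)=\omega(0).
\]
Then $\frac12\omega(r/2)\le\tilde\omega(r)\le\omega(r)$. For $r=\norm x>0$,
\[
\nabla F(x)=\tilde\omega(r)h+\big(\omega(r)-\tilde\omega(r)\big)\frac{\langle x,h\rangle\,x}{r^2},
\]
and $\nabla F(0)=\omega(0)h$. Thus $F\in C^1(X)$, assertion (i) holds, and
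\begin{equation}\label{push}
\langle\nabla F(x),h\rangle\ge\tfrac12\,\omega(\norm x/2).
\end{equation}

\textbf{(STEP-IV)} Let $q(t)=(f(t),(x_n(t))_n)$ be a mild solution with zero initial state and control $u$. Put
\[
\phi(t)=\langle\nabla F(q(t)),h\rangle,\qquad\Phi=\int_0^a\omega(\norm{q(t)}/2)\,dt,\qquad y_s(t)=f(t)(1-s)\quad(0\le s\le1).
\]
The nonlinear term is $\phi(t)h$, and by \eqref{sg} it does not affect $f$. So \eqref{K} gives $y_s=G_s*u$, where
\[
G_s=\int_0^\infty k_\sigma\,\varphi(1-s+\sigma)\,d\sigma=\int_0^\infty k_{\sigma+s}\,\varphi(1+\sigma)\,d\sigma .
\]
The second equality uses $\varphi=0$ on $[0,1]$. Hence $y_s=k_s*y_0$ for $s>0$. By \eqref{eval}, $|y_s(t)|\le\norm{q(t)}/2$. Lemma \ref{domar} therefore shows that
\begin{equation}\label{signal}
\Phi\le\Phi_{n+1}\quad\Longrightarrow\quad\nu_n\norm{y_1}_\infty\le1 .
\end{equation}

By \eqref{K} and \eqref{sg}, the $n$-th $\ell^2$ coordinate of $K(t)h$ is $2^{-n/2}e_n(t)$. That of $K(t)(\varphi,0)$ is
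\[
\nu_n\int_0^\infty\!\!\int_0^\infty k_{s+\sigma}(t)e^{-n\sigma}\varphi(s)\,ds\,d\sigma=\nu_n(e_n*G_1)(t).
\]
Thus $x_n=e_n*(2^{-n/2}\phi+\nu_ny_1)$. From \eqref{push} and the properties of $e_n$, we obtain
\begin{equation}\label{coord}
x_n(a)\ge\tfrac12\,2^{-n/2}e_n(a)\,\Phi-\nu_n\norm{y_1}_\infty=\frac{2\Phi}{\Phi_n}-\nu_n\norm{y_1}_\infty .
\end{equation}

\textbf{(STEP-V)} Let $z=(0,(-2,0,0,\dots))$, and let $n\ge1$ be the least integer with $\Phi\le\Phi_{n+1}$. If $n=1$, then \eqref{signal} and \eqref{coord} give $x_1(a)\ge-1$. If $n\ge2$, then $\Phi>\Phi_n$, and they give $x_n(a)\ge1$. In both cases $\norm{q(a)-z}\ge1$.
\end{proof}

Theorems \ref{MR} and \ref{sharp} together give the following characterization.

\begin{corollary}
Let $\frac13<\alpha<1$ and let $\omega$ be a growth function. The following statements are equivalent.
\begin{itemize}
\item[(i)] Condition \eqref{Osg} holds.
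\item[(ii)] Every problem satisfying \textup{(T)}, \textup{(U)}, \textup{(C)} and \textup{(F1)--(F3)} with this $\omega$ is approximately controllable.
\item[(iii)] Every such problem with a Hilbert state space, a compact semigroup, a scalar control and an autonomous $C^1$ function $F$ is approximately controllable.
\end{itemize}
\end{corollary}

\begin{remark}\label{gap}
Take $\omega(r)=C\log^\gamma(e+r)$ with $C>0$ and $\gamma\ge0$. For $\frac13<\alpha<1$, which includes the whole range of \cite{KDP}, controllability is always inherited exactly when $\gamma\le(1-\alpha)/\alpha$.

For $0<\alpha\le\frac13$, letting $\beta\downarrow\frac13$ in Theorem \ref{MR} covers every $\gamma<2$, while Theorem \ref{sharp} excludes every $\gamma>(1-\alpha)/\alpha$. We do not determine the exact threshold for these orders.
\end{remark}

\section{Application}

Consider the heat equation with one scalar control
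\begin{equation}\label{heat}
\begin{cases}
{}^CD_t^\alpha y(t,\theta)=y_{\theta\theta}(t,\theta)+\chi(\theta)u(t)+\displaystyle\int_0^\pi L(\theta,s)f(t,s)\,ds,\\[2mm]
f(t,\theta)\in\partial j(y(t,\theta)),\qquad y(t,0)=y(t,\pi)=0,\qquad y(0,\cdot)=x_0,
\end{cases}
\end{equation}
on $I\times[0,\pi]$, with $0<\alpha<1$ and $\chi(\theta)=\sum_{n\ge1}2^{-n}\sin n\theta$. The kernel $L$ is continuous on $[0,\pi]^2$ and vanishes on the boundary of this square. The function $j:\R\to\R$ is locally Lipschitz and satisfies
\[
|\partial j(r)|\le C\log^\gamma(e+|r|),\qquad0\le\gamma<\min\{2/\alpha-1,\,2\}.
\]
The value $\gamma=1$ is allowed for every $\alpha$. An example is the nonsmooth, nonconvex function $j(r)=-|r|\log(e+|r|)$.

We work in the nonreflexive space $X=C_0(0,\pi)$. The operator $Ax=x''$, with domain $\{x\in C^2[0,\pi]:x,x''\in X\}$, generates the compact heat semigroup, so (C) holds. After odd periodic extension, $R(\lambda)$ is convolution with $e^{-\sqrt\lambda|\theta|}/(2\sqrt\lambda)$. Hence
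\[
\norm{R(\lambda)}\le\frac1{|\sqrt\lambda|\,\re\sqrt\lambda},\qquad\lambda\notin(-\infty,0].
\]
It follows that every $\beta\in(\max\{\alpha/2,1/3\},1)$ is admissible. We choose one with $\gamma\le1/\beta-1$.

Let $U=\R$ and $Bu=u\chi$. For a measure $\nu\in X^*$, let $H\nu=\int L(\cdot,s)\,d\nu(s)$. Then $H^*\nu=\int L(\theta,\cdot)\,d\nu(\theta)$ lies in $X$, so (T) holds.

Suppose that $\nu$ annihilates all $T(\sigma)\chi$. Then
\[
\sum_{n\ge1}2^{-n}e^{-n^2\sigma}\int\sin n\theta\,d\nu(\theta)=0\qquad(\sigma\ge0),
\]
so each of these integrals vanishes. The sines span a dense subspace of $X$ by Fej\'er's theorem. Thus $\nu=0$, and Corollary \ref{crit} gives (U).

Finally, put $F(x)=\int_0^\pi j(x(\theta))\,d\theta$. This function is locally Lipschitz. By \cite[Section 2.7]{Cla}, each element of $\partial F(x)$ has the form $f(\theta)\,d\theta$ with $f(\theta)\in\partial j(x(\theta))$ a.e. So mild solutions of \eqref{PC} give mild solutions of \eqref{heat}. Moreover, (F1)--(F3) hold with $\omega(r)=\pi C\log^\gamma(e+r)$, which satisfies (O$_\beta$).

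By Theorem \ref{MR}, system \eqref{heat} can be steered from any $x_0\in X$ uniformly close to any $z\in X$. The control is smooth, and the final state can be made to agree with $z$ at any finite set of points.

\section{Appendix}

Let $\omega$ be a growth function and put $\omega_j=\omega(e^{2^j})$ for $j\ge0$. The substitution $r=e^s$ and Cauchy's condensation test show that
\begin{equation}\label{cond}
\text{(O$_\beta$) holds}\quad\Longleftrightarrow\quad\sum_{j\ge0}2^j\omega_j^{-\beta/(1-\beta)}=\infty .
\end{equation}

\begin{lemma}\label{weight}
If $\omega$ satisfies \textup{(O$_\beta$)}, there is a nonincreasing $m:(0,\infty)\to[1,\infty)$ satisfying \eqref{m}.
\end{lemma}

\begin{proof}
Put $c_j=2^j\omega_j^{-\beta/(1-\beta)}$, $s_j=c_0+\dots+c_j$ and $\delta_j=c_js_j^{-1/\beta}\omega_j^{-1}$. By \eqref{cond} and the Abel--Dini theorem,
\[
\sum_j\delta_j\omega_j=\sum_j\frac{c_j}{s_j^{1/\beta}}<\infty,\qquad
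\sum_j2^{j(1-\beta)}\delta_j^\beta=\sum_j\frac{c_j}{s_j}=\infty .
\]
In particular, $\delta_j\to0$. Define $\log m(t)=\max(\{0\}\cup\{2^j:\delta_j\ge t\})$. Then
\[
\int_0^1\omega(m(t))\,dt\le\omega(1)+\sum_j\delta_j\omega_j<\infty .
\]
Put $r_j=2^j/\delta_j$, which tends to infinity. Considering the cases $t\le\delta_j$ and $t>\delta_j$, we see that $\Omega(r)\ge2^j$ for $r\ge r_j$. A finite sum of distinct powers of two is at most twice its largest term. Hence $\Omega(r)\ge\frac12\sum_j2^j\mathbf 1_{\{r\ge r_j\}}$, and
\[
\int_1^\infty\frac{\Omega(r)}{r^{1+\beta}}\,dr\ge\frac1{2\beta}\sum_{j:\,r_j\ge1}2^{j(1-\beta)}\delta_j^\beta=\infty .\qedhere
\]
\end{proof}

The second lemma goes in the opposite direction. Its iteration over level sets is modelled on Domar's proof \cite{Dom} of Levinson's $\log\log$ theorem.

\begin{lemma}\label{domar}
Suppose that \textup{(O$_\alpha$)} fails. For each $\Phi>0$ there is $\Lambda(\Phi)\in[1,\infty)$, depending only on $\Phi$, $\alpha$ and $\omega$, with the following property. Let $y_0,N\in C(I)$, and let $y_s=k_s*y_0$ for $0<s\le1$. If
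\[
|y_s(t)|\le N(t)\quad(0\le s\le1,\ t\in I),\qquad\int_0^a\omega(N(t))\,dt\le\Phi,
\]
then $\norm{y_1}_\infty\le\Lambda(\Phi)$.
\end{lemma}

\begin{proof}
Extend each $y_s$ by zero to $t<0$. All suprema below are taken over $(-\infty,a]$. The function $Y(s)=\norm{y_s}_\infty$ is nonincreasing, since the $k_s$ are probability densities.

\textbf{(STEP-I)} We prove an interpolation inequality. Let $f\in C^n(-\infty,a]$, and suppose that $|f|\le V$ outside a set of measure at most $\delta$, where $\delta>0$. We claim that
\begin{equation}\label{remez}
\norm f_\infty\le\tfrac14e^{3n}V+(2e\delta/n)^n\|f^{(n)}\|_\infty .
\end{equation}
Fix $t\le a$. The compact set $\{t'\in[t-2\delta,t]:|f(t')|\le V\}$ has measure at least $\delta$. Choosing points greedily from the left, we find $t_1<\dots<t_n$ in this set with $t_{i+1}-t_i\ge\delta/n$. At the point $t$, the moduli of the Lagrange basis polynomials for these nodes add up to at most
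\[
\sum_{i=1}^n\frac{(2n)^{n-1}}{(i-1)!\,(n-i)!}=\frac{4^{n-1}n^n}{n!}\le\tfrac14e^{3n}.
\]
The interpolation error is at most $(2\delta)^n\|f^{(n)}\|_\infty/n!$. Since $n!\ge(n/e)^n$, we obtain \eqref{remez}.

\textbf{(STEP-II)} Let $E_j=\{t\in I:N(t)>e^{2^j}\}$ and $\delta_j=|E_j|$. With $C_0$ from Lemma \ref{kernel}(iii), put
\[
\sigma_j=(2e^6C_0\delta_j)^\alpha\,2^{j(1-\alpha)}.
\]
We claim that, if $s\ge0$ and $s+\sigma_j\le1$, then
\begin{equation}\label{descent}
Y(s)\le\exp(4\cdot2^{j+1})\quad\Longrightarrow\quad Y(s+\sigma_j)\le\exp(4\cdot2^j).
\end{equation}
If $\delta_j=0$, then $E_j$ is empty by continuity, and the conclusion is immediate. Otherwise, apply \eqref{remez} to $f=y_{s+\sigma_j}=k_{\sigma_j}*y_s$, with $n=2^j$, $V=e^n$ and $\delta=\delta_j$. By Lemma \ref{kernel}(iii),
\[
Y(s+\sigma_j)\le\tfrac14e^{4n}+\big(2eC_0\delta_jn^{1/\alpha-1}\sigma_j^{-1/\alpha}\big)^nY(s)=\tfrac14e^{4n}+e^{-5n}Y(s).
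\]
If $Y(s)\le e^{8n}$, the right side is at most $e^{4n}$. This proves \eqref{descent}.

\textbf{(STEP-III)} Let $\varepsilon_i=|E_i\setminus E_{i+1}|$. Then $\sum_i\varepsilon_i\omega_i\le\Phi$ and $\delta_j^\alpha\le\sum_{i\ge j}\varepsilon_i^\alpha$. Summing a geometric series and applying H\"older's inequality, we find
\[
\sum_{j\ge j_0}\sigma_j\le C\sum_{i\ge j_0}\varepsilon_i^\alpha\,2^{i(1-\alpha)}
\le C\,\Phi^\alpha\Big(\sum_{i\ge j_0}2^i\omega_i^{-\alpha/(1-\alpha)}\Big)^{1-\alpha},
\]
where $C$ depends only on $\alpha$. The last series converges by \eqref{cond}. So we can fix $j_0=j_0(\Phi,\alpha,\omega)$ for which the right side is at most $1$.

Since $Y(0)$ is finite, there is $j_1\ge j_0$ with $Y(0)\le\exp(4\cdot2^{j_1+1})$. Apply \eqref{descent} successively for $j=j_1,j_1-1,\dots,j_0$. This gives
\[
Y(1)\le Y(\sigma_{j_1}+\dots+\sigma_{j_0})\le\exp(4\cdot2^{j_0}),
\]
and we take this last number as $\Lambda(\Phi)$.
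\end{proof}

\end{document}
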